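\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{On Under-Determined Fractional Variational Problems\\ which Admit No Local Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether arbitrary functions in the solutions of fractional Euler--Lagrange equations always come from local transformations, as they do for classical quadratic Lagrangians. For sums of squares with rational or exponential-polynomial coefficients the answer is yes. In general it is no, even if we allow all finite compositions of left and right fractional derivatives, fractional integrals and smooth multipliers. For coefficients generated by differentially independent functions we determine the number of independent local transformations. The results are illustrated by an autonomous polynomial Lagrangian for which the answer depends on whether the order of the derivative is rational.
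\end{abstract}

\section{Introduction}

The second theorem of \citet{noether} concerns actions that are invariant under local transformations, that is, transformations containing arbitrary functions. Such invariance has two consequences. The Lagrange expressions satisfy identities, and the Euler--Lagrange equations are under-determined, since their solutions contain arbitrary functions too. Much of the value of the theorem comes from the fact that, classically, this is the only source of under-determinacy (see \citet{olver}). For a quadratic Lagrangian in one independent variable the reason is the theorem of \citet{ore} that any two ordinary differential operators have a common multiple. Because of it, an under-determined linear system has solutions given by differential operators applied to an arbitrary function (see also \citet{chyzak}).

In fractional calculus the corresponding algebra is understood for restricted coefficients. Systems with constant coefficients were studied by module theory in \citet{fliess} and parametrized by arbitrary functions in \citet{victor}. \citet{kassaian} gave a finite normal form for fractional operators with polynomial coefficients, and showed that polynomials are the only multipliers that can be moved past an integral in finitely many terms.

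Lagrangians with fractional derivatives go back to \citet{riewe}, and the Caputo case was treated by \citet{agrawal}. \citet{malinowska} proved the fractional second Noether theorem: if the action is invariant under transformations $\bar x=x+\sum_i a_i(t)\,{}^C\!D^{\beta_i}p$ with $p$ arbitrary, then the fractional Lagrange expressions satisfy an identity. In her example, the fractional electromagnetic field (see also \citet{lazo}), this invariance explains why the equations do not determine the potential.

We ask whether such an explanation always exists: \emph{does an under-determined fractional variational problem admit local transformations?} We have not found this question in the literature. We study it for single integrals whose Lagrangian is a sum of squares of linear expressions. For rational coefficients the answer is yes, and Malinowska's operators suffice. For exponential polynomials it is yes if compositions are allowed (Theorem~\ref{th:pos}). In a model case her operators suffice exactly when the coefficient is rational (Theorem~\ref{th:plain}). Our main result, Theorem~\ref{th:main}, counts the local transformations when the coefficients are generated by differentially independent functions, and here we allow all finite compositions with arbitrary smooth coefficients. It shows, for instance, that for every $0<\alpha<1$ the functional
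\begin{equation}\label{gamma}
\int_1^2\Big({}^C_1\!D_t^\alpha x+\Gamma(t)x+\Gamma(t)^2\big({}^C_1\!D_t^\alpha y+\Gamma(t)y\big)\Big)^2dt
\end{equation}
has minimizers containing an arbitrary function, while all its local transformations and Noether identities are smoothing operators.

The proof uses a derivation with values in a tensor square to shorten a supposed relation between operators. This idea comes from the free difference quotient of \citet{voiculescu} and its use in \citet{mai}. We construct the derivation from the K\"ahler differentials of a differential field \citep{johnson}.

Section~\ref{sec2} introduces the operators and their symbols. Section~\ref{main} contains the results for rational and exponential coefficients (Subsection~\ref{main:rat}) and for differentially independent ones (Subsection~\ref{main:gen}). Section~\ref{example} treats \eqref{gamma} and a nonlinear autonomous problem.

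\section{Fractional Derivatives and Their Symbols}\label{sec2}

For the standard facts of fractional calculus we refer to \citet{samko}. For $\gamma>0$ we write the left and right Riemann--Liouville integrals on $[a,b]$ as
\[
D_+^{-\gamma}f(t)=\frac1{\Gamma(\gamma)}\int_a^t(t-\tau)^{\gamma-1}f(\tau)d\tau,\qquad
D_-^{-\gamma}f(t)=\frac1{\Gamma(\gamma)}\int_t^b(\tau-t)^{\gamma-1}f(\tau)d\tau .
\]
We let $D_\pm^0$ be the identity. The left and right Caputo derivatives are $D_\pm^\gamma=D_\pm^{\gamma-j}(\pm\frac d{dt})^j$ with $j=\lceil\gamma\rceil$. We abbreviate $D^\gamma=D_+^\gamma$.

Let $\cV$ be the Fr\'echet space of functions in $C^\infty[a,b]$ that vanish at $a$ with all their derivatives. On $\cV$ we have, for all real $\beta$ and $\gamma$,
\begin{equation}\label{rules}
D^\beta D^\gamma=D^{\beta+\gamma},\qquad D^\gamma t=tD^\gamma+\gamma D^{\gamma-1}.
\end{equation}
By mollification, an identity on $\cV$ between left operators with coefficients in $C^\infty[a,b]$ also holds on $C^l_c(a,b)$ for large $l$.

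\begin{definition}
A \emph{finite operator} is an expression built by finitely many sums and compositions from the operators $D_\pm^\gamma$, $\gamma\in\R$, and multiplications by real functions in $C^\infty(a,b)$. We require that, for some $l$, it can be applied to every $p\in C_c^l(a,b)$: each differentiation meets a function in $C^1(a,b)$, and each integral meets a continuous function that is integrable at the relevant end point. A finite operator is \emph{plain} if it has the form $\sum_if_iD_\pm^{\beta_i}$ with $\beta_i\ge0$.
\end{definition}

The four kinds of operators in \citet{malinowska} and their sums are plain, provided their coefficients are smooth.

For a commutative differential $\C$-algebra $K$, let $\Psi(K)$ be the ring of formal series $\sum_jf_j\partial^{\gamma_j}$ with $f_j\in K$ and real exponents decreasing to $-\infty$. The product is given by
\begin{equation}\label{leibniz}
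\partial^\gamma f=\sum_{k\ge0}\binom\gamma kf^{(k)}\partial^{\gamma-k}.
\end{equation}
If $K$ is a field, then leading terms multiply and the geometric series provides inverses, so $\Psi(K)$ is a skew field. Elements of $K[\partial]$, and columns of such elements, are called \emph{ordinary}. The \emph{symbol} $\sigma(T)\in\Psi(C^\infty((a,b),\C))$ of a finite operator $T$ is obtained by the substitution
\[
D_+^\gamma\mapsto\partial^\gamma,\qquad D_-^\gamma\mapsto e^{-i\pi\gamma}\partial^\gamma .
\]

\begin{lemma}\label{lem:symbol}
Let $T$ be a finite operator. If $\sigma(T)=0$, then $T$ is \emph{smoothing}, that is, $Tp\in C^\infty(a,b)$ for all $p\in C^l_c(a,b)$. If $\sigma(T)\ne0$, then for some such $p$ the singular support of $Tp$ contains an interval.
\end{lemma}

\begin{proof}
We use the standard pseudodifferential calculus \citep[Section 18.1]{hormander}. Multiply the kernel of each integral in $T$ by a real, smooth, properly supported cut-off on $(a,b)^2$ that equals $1$ near the diagonal. This changes the result of each integration by an element of $C^\infty(a,b)$. It turns $D_\pm^\gamma$ into a properly supported pseudodifferential operator with asymptotic symbol $(\pm i\xi)^\gamma$. Such operators preserve $C^\infty(a,b)$, so the modified operator $\hat T$ satisfies $Tp-\hat Tp\in C^\infty(a,b)$.

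With $\partial=i\xi$, the composition formula for symbols is \eqref{leibniz}. Hence the symbol of $\hat T$ has the expansion $\sigma(T)$ for $\xi\to+\infty$. As $\hat T$ is real, it has the conjugate expansion for $\xi\to-\infty$. If $\sigma(T)=0$, then $\hat T$ is smoothing. Otherwise $\hat T$ is elliptic on an interval where the leading coefficient of $\sigma(T)$ does not vanish. There it preserves singular supports, and we choose $p$ nowhere smooth on a subinterval.
\end{proof}

\begin{remark}\label{rem:plain}
A nonzero plain operator has a nonzero symbol. Indeed, $D_-^\beta=(-1)^\beta D_+^\beta$ for integers $\beta\ge0$, and for other $\beta$ the equation $f+e^{-i\pi\beta}g=0$ with real $f,g$ forces $f=g=0$.
\end{remark}

A domain is an \emph{Ore domain} if any two nonzero elements have nonzero common multiples on both sides. This property passes to skew polynomial and skew Laurent extensions by a derivation or an automorphism \citep[\S10]{lam}. The fractions of an Ore domain $R\subset\Psi(K)$ form a skew field, in which finitely many elements have a common denominator on either side. Therefore
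\begin{equation}\label{orefact}
\text{the kernel in $\Psi(K)^n$ of a matrix over $R$ has a basis contained in $R^n$.}
\end{equation}
Spaces of columns are always right vector spaces. Let $\Lambda$ be the ring of finite sums $\sum_jf_j\partial^{\gamma_j}$ with $f_j\in\R[t]$. It acts on $\cV$ by \eqref{rules} (cf.\ \citet{kassaian}). It is an Ore domain, because it arises from the commutative domain spanned by the $\partial^\gamma$ by adjoining $t$, which acts as a derivation.

Functions or formal series are \emph{differentially independent} if they and all their derivatives are algebraically independent over $\Q$. This is the generic situation: it holds whenever their Taylor coefficients at one point are algebraically independent. By \citet{holder}, it holds for the single function $\Gamma$. In a differential field $K\supset\C$, the elements that satisfy an algebraic differential equation over $\C$ form a differential subfield $K^0$. This field is differentially algebraic over $\Q$, so differentially independent elements remain so over $K^0$ \citep[Chapter II]{kolchin}. In particular, distinct monomials in their derivatives are linearly independent over $K^0$.

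\section{Main Results}\label{main}

Consider the action functional
\begin{equation}\label{funct}
\cJ(x)=\frac12\int_a^b|Px|^2dt,\qquad Px=A(t)D^\alpha x+B(t)x,
\end{equation}
where:
\begin{itemize}
\item[(i)] $x\in C^1([a,b],\R^n)$ and $D^\alpha x=(D^{\alpha_1}x^1,\ldots,D^{\alpha_n}x^n)$, with $0<\alpha_k\le1$;
\item[(ii)] $A$ and $B$ are real $m\times n$ matrices, analytic on an open interval $I\supset[a,b]$.
\end{itemize}
The fractional Lagrange expressions are
\[
E_k(x)=(B^{\top}Px)_k-\frac d{dt}D_-^{\alpha_k-1}(A^{\top}Px)_k,\qquad k=1,\ldots,n,
\]
and $x$ is an \emph{extremal} if they vanish as distributions on $(a,b)$. We write $P$ also for the symbol of $P$. Taylor expansion at a point $t_0\in(a,b)$ maps symbols into the skew field $\Psi_{t_0}=\Psi(\C((t-t_0)))$. Put
\[
\mu=n-\operatorname{rank}P .
\]
This is the formal number of arbitrary functions in the solutions of $Px=0$. The rank may be computed over $\Psi(\mathcal M)$, where $\mathcal M$ is the field of meromorphic functions on $I$, so it does not depend on $t_0$.

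\begin{definition}
A \emph{local transformation} of \eqref{funct} is a column $T$ of $n$ finite operators that maps some $C_c^l(a,b)$ into $C^1([a,b],\R^n)$ and satisfies $\cJ(x+Tp)=\cJ(x)$ for all $x$ and $p$. Local transformations are \emph{independent} if their symbols are linearly independent over $\Psi_{t_0}$ for some $t_0$. We denote by $\nu$ the largest number of independent local transformations.
\end{definition}

Taking $x=0$ shows that invariance is equivalent to $PTp=0$ for all $p$. By Lemma~\ref{lem:symbol}, $\nu=0$ means that all local transformations are smoothing. Smoothing ones have to be discounted. For example, any single smooth solution of $Px_0=0$ gives the transformation $Tp=x_0(D_+^{-1}+D_-^{-1})p=x_0\int_a^bp$, which depends on one constant only.

\begin{remark}
Let $w=(x,D^\alpha x)$ and $M(t)\ge0$. The Lagrangian $w^\top Mw$ has the same local transformations as $|Mw|^2$. Hence our results on $\nu$ apply to nonnegative quadratic forms in general.
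\end{remark}

An arbitrary function can be chosen non-smooth on a whole interval. This suggests the following weak notion.

\begin{definition}
The problem \eqref{funct} is \emph{under-determined} if the singular support of some extremal contains an interval.
\end{definition}

\begin{lemma}\label{lem:mu}
We have $\nu\le\mu$. If $\nu>0$, the problem is under-determined. If the problem is under-determined, then $\mu>0$.
\end{lemma}

\begin{proof}
For a local transformation $T$, Lemma~\ref{lem:symbol} gives $P\sigma(T)=0$, so $\nu\le\mu$. Every $Tp$ is an extremal, and the same lemma gives the second claim.

Suppose that $\mu=0$. The formal adjoint $(f\partial^\gamma)^*=e^{-i\pi\gamma}\partial^\gamma\bar f$ is an involution of $\Psi(\mathcal M)$, and $E=(E_k)$ has the symbol $P^*P$. If $Y$ has the leading term $f\partial^\gamma$, then $Y^*Y$ has the leading term $e^{-i\pi\gamma}|f|^2\partial^{2\gamma}$. So $\sum_iY_i^*Y_i=0$ only if all $Y_i=0$. Hence $P^*Pu=0$ implies $Pu=0$, and $P^*P$ is invertible. Truncating its inverse, we get a matrix $N$ of finite sums such that $NP^*P$ is the identity plus terms of negative order. Let $\hat N$ be a properly supported operator with the symbol $N$ for $\xi\to+\infty$ and the conjugate symbol for $\xi\to-\infty$. It is defined away from the finitely many poles of $N$ in $[a,b]$. For an extremal $x$, the function $\hat Ex$ is smooth, as in the proof of Lemma~\ref{lem:symbol}. Since $\hat N\hat E$ is elliptic, $x$ is smooth outside a finite set.
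\end{proof}

If all $\alpha_k=1$, then \eqref{orefact} with $R=\mathcal M[\partial]$ gives $\nu=\mu$, after clearing poles. Our question is what remains of this equality for fractional orders.

\subsection{Rational and Exponential Coefficients}\label{main:rat}

\begin{theorem}\label{th:pos}
Suppose that the entries of $A$ and $B$ are all rational, or are all exponential polynomials, that is, linear combinations of functions $t^je^{\lambda t}$ with $\lambda\in\C$. Then $\nu=\mu$. In particular, the problem is under-determined if and only if $\nu>0$. In the rational case the $\mu$ transformations can be chosen plain, with polynomial coefficients.
\end{theorem}

\begin{proof}
In the rational case, multiply $P$ on the left by the least common denominator to get a matrix over $\Lambda$. By \eqref{orefact} its kernel has a basis of $\mu$ columns in $\Lambda^n$. Multiplying them on the right by a power of $\partial$ makes all exponents nonnegative. As $\Lambda$ acts on $\cV$, these columns are the required transformations.

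In the exponential case, let $R$ be the complex algebra generated by the series $(\partial+\lambda)^\gamma=e^{-\lambda t}\partial^\gamma e^{\lambda t}$. They have constant coefficients, so $R$ is a commutative domain. It is stable under commutation with $t$ and under conjugation by each $e^{\lambda t}$. The ring generated by $R$, $t$ and the exponentials is therefore
\[
\Lambda_e=\bigoplus_{j,\lambda}t^je^{\lambda t}R .
\]
The sum is direct because the functions $t^je^{\lambda t}$ are linearly independent. Finitely generated subgroups of $\C$ are free, so $\Lambda_e$ is a directed union of iterated skew polynomial and skew Laurent extensions of $R$. Hence it is an Ore domain.

The ring $\Lambda_e$ acts on the complexification of $\cV$. Indeed, the operators $e^{-\lambda t}D^\gamma e^{\lambda t}$ obey the same commutation rules as their symbols. A polynomial in these operators is a causal convolution, and its symbol is the convergent expansion of its Laplace multiplier at $+\infty$. So it vanishes whenever its symbol does. Now \eqref{orefact} gives $\mu$ independent complex columns $T$ with $PT=0$. Their real and imaginary parts are local transformations, and $\mu$ of these are independent.
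\end{proof}

For plain operators the rationality assumption is sharp.

\begin{theorem}\label{th:plain}
Let $0<\alpha<1$ and let $q$ be analytic on $I$. The functional $\int_a^b(D^\alpha x-qD^\alpha y)^2dt$ has a nonzero plain local transformation if and only if $q$ is rational.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:pos}. Conversely, by Remark~\ref{rem:plain} there are a point $t_0$ and nonzero finite sums $S,T\in\Psi(\C[[t-t_0]])$ with $\partial^\alpha S=q\partial^\alpha T$. This equation splits according to the classes of the exponents modulo $\Z$. Keeping one class and multiplying on the right by a power of $\partial$, we may assume that
\[
S=\sum_{j=0}^k\partial^jf_j,\qquad T=\sum_{j=0}^k\partial^jg_j\ne0 .
\]
Apply termwise the map $f\partial^{\alpha+j}\mapsto f(t)\eta^{-j}/\Gamma(-\alpha-j)$, $j\in\Z$, where $\eta$ is a new variable. Since $\binom\gamma i/\Gamma(i-\gamma)=(-1)^i/(i!\,\Gamma(-\gamma))$, it sends $\partial^{\alpha+j}f$ to $f(t-\eta)\eta^{-j}/\Gamma(-\alpha-j)$. With $\tau=t-\eta$ we obtain
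\[
\sum_{j=0}^k\frac{f_j(\tau)(t-\tau)^{k-j}}{\Gamma(-\alpha-j)}
=q(t)\sum_{j=0}^k\frac{g_j(\tau)(t-\tau)^{k-j}}{\Gamma(-\alpha-j)}
\]
in $\C[[t-t_0,\tau-t_0]]$. Both sums are polynomials in $t$. The second is nonzero, because $\tau-t_0$ and $t-\tau$ are independent variables. Comparing the coefficients of a suitable power of $\tau-t_0$ exhibits $q$ as a quotient of two polynomials.
\end{proof}

The functional of Theorem~\ref{th:plain} has the local transformation $p\mapsto(D^{-\alpha}(qp),D^{-\alpha}p)$ for every $q$. One might therefore expect that compositions always restore the equality $\nu=\mu$. We now show that they do not.

\subsection{Differentially Independent Coefficients}\label{main:gen}

Let $q_1,\ldots,q_h$ be differentially independent real analytic functions on $I$. Let $\cO$ be the ring of real polynomials in $t$ and the derivatives $q_i^{(j)}$, $j\ge0$. Let $\mathcal S$ be the set of finite sums $\sum_jf_j\partial^{\gamma_j}$ with $f_j\in\cO$. It is stable under left multiplication by $\cO[\partial]$ and right multiplication by $\Lambda$. These products use only \eqref{rules} and the ordinary Leibniz rule, so they agree with composition of operators on $\cV$.

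A matrix $Q$ over $\mathcal S$ with $n$ columns has a unique expansion
\begin{equation}\label{expansion}
Q=\sum_{i=1}^Nc_iG_i,
\end{equation}
where the $c_i$ are distinct monomials in the $q_i^{(j)}$ and the $G_i$ are matrices over $\Lambda$. Let $G$ be the matrix obtained by stacking the $G_i$, and put $d(Q)=n-\operatorname{rank}G$. By \eqref{orefact}, $d(Q)$ is the largest number of independent columns $U\in\Lambda^n$ with $QU=0$. If $Q$ has no rows, then $d(Q)=n$.

\begin{definition}
A \emph{pivot} of $Q$ is a column $U\in\Lambda^n$ such that $QU$ is ordinary and nonzero. Equivalently, $GU$ is ordinary and nonzero.
\end{definition}

Thus a pivot is a substitution with polynomial coefficients that turns $Q$ into an operator of integer order. It allows us to eliminate a row. Let $Q_i$ be the rows of $Q$ and put $g_i=Q_iU$, numbering them so that $g_1\ne0$. Since $\cO[\partial]$ is an Ore domain, there are $u_i,v_i\in\cO[\partial]$ with $v_i\neq0$ and $v_ig_i=u_ig_1$. Let $Q'$ be the matrix with the rows
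\begin{equation}\label{elim}
v_iQ_i-u_iQ_1,\qquad i\ge2 .
\end{equation}
It is a matrix over $\mathcal S$ with one row fewer than $Q$, and $Q'U=0$.

\begin{theorem}\label{th:main}
Let the entries of $A$ and $B$ belong to $\cO$. Starting from $P$, perform eliminations \eqref{elim} until, after $\kappa\le m$ steps, a matrix $P_*$ without pivots is reached. Then
\[
\nu\le d(P_*)-\kappa .
\]
Equality holds if $[a,b]$ avoids a discrete subset of $I$, namely the zeros of the leading coefficients of the operators $g_1$ and $v_i$ used in the eliminations. In particular, if $P$ has no pivot, then $\nu=d(P)$ on every interval.
\end{theorem}

The difficulty lies in the upper bound, because the coefficients of a local transformation may depend on the $q_i$ in any way. We need three lemmas. In them, $K$ is a finitely generated differential field with $\C(t)\subset K\subset\C((t-t_0))$. We write $\Psi=\Psi(K)$ and $\cD=K[\partial]$, and we let $\cA\subset\Psi$ be the ring generated by $K$ and all $\partial^\gamma$, $\gamma\in\R$. Tensor products are taken over $K$, which acts on the right of the first factor and on the left of the second. For $X=\sum_iU_i\otimes V_i\in\Psi\otimes\Psi$ and $p\in\C[t]$ put
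\[
X[p]=\sum_iU_i\,p\,V_i\in\Psi .
\]
This is well defined, because $p$ commutes with $K$.

\begin{lemma}\label{lem:tensor}
If $X[p]=0$ for all $p\in\C[t]$, then $X=0$.
\end{lemma}

\begin{proof}
Suppose that $X\ne0$. By Gaussian elimination we may assume that the $V_i$ have leading terms $\partial^{\beta_i}$ with distinct $\beta_i$, and that the $U_i$ have nonzero leading terms $f_i\partial^{\gamma_i}$. The coefficient of each power of $\partial$ in $X[p]$ is a finite $K$-linear combination of $p,p',p'',\ldots$ Substituting $p=1,t,t^2,\ldots$ shows that every term $p^{(k)}\partial^\gamma$ has coefficient zero. Give this term the weight $k+\gamma$, and let $M=\max_i(\beta_i+\gamma_i)$. By \eqref{leibniz}, the part of $X[p]$ of weight $M$ is
\[
\sum_{k\ge0}\ \sum_{i:\,\beta_i+\gamma_i=M}f_i\binom{\gamma_i}k\,p^{(k)}\partial^{M-k}.
\]
The $\gamma_i$ in the inner sum are distinct, and $\binom\gamma k$ is a polynomial of degree $k$ in $\gamma$. The Vandermonde determinant then forces these $f_i$ to vanish, a contradiction.
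\end{proof}

\begin{lemma}\label{lem:der}
There is a family of additive maps $\Delta:\cA\to\Psi\otimes\Psi$ with the following properties.
\begin{itemize}
\item[(a)] $\Delta(VW)=\Delta(V)W+V\Delta(W)$, where $V$ multiplies the first factor from the left and $W$ multiplies the second from the right.
\item[(b)] $\Delta(\Lambda)=0$ and $\Delta(\cD)\subset\cD\otimes\cD$.
\item[(c)] For $p\in\C[t]$, the formula $\delta_pf=\Delta(f)[p]$ defines a derivation of $K$. An element of $K$ that is annihilated by $\delta_p$ for all $\Delta$ and all $p$ belongs to $K^0$.
\end{itemize}
\end{lemma}

\begin{proof}
The space $\Omega$ of K\"ahler differentials of $K$ over $\C$ is a left $\cD$-module, with $\partial(g\,\dd f)=g'\,\dd f+g\,\dd f'$ \citep{johnson}. It is generated by the differentials of finitely many differential generators of $K$. We construct one map $\Delta$ for each $\cD$-linear map $\omega:\Omega\to\cD$.

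Let $\delta_pf\in K$ be the result of applying the differential operator $\omega(\dd f)$ to $p$. Then $\delta_p$ is a $\C$-linear derivation of $K$, and $\delta_p(f')=(\delta_pf)'$. So it extends coefficientwise to a derivation of $\Psi$ that annihilates every $\partial^\gamma$. In $\Psi$ we have
\[
p^{(j)}=\sum_{i=0}^j(-1)^i\binom ji\partial^{j-i}p\,\partial^i .
\]
Hence for each $f\in K$ there is a tensor $X\in\cD\otimes\cD$, independent of $p$, with $\delta_pf=X[p]$. By the product rule, for each $W\in\cA$ there is a tensor $\Delta(W)$ with $\delta_pW=\Delta(W)[p]$ for all $p$. It is unique by Lemma~\ref{lem:tensor}. Uniqueness gives additivity, (a), and the inclusion $\Delta(\cD)\subset\cD\otimes\cD$. From $\partial\,\omega(\dd t)=\omega(\dd1)=0$ we get $\omega(\dd t)=0$, and so $\Delta(\Lambda)=0$.

Finally, let $f\notin K^0$. Then $f,f',f'',\ldots$ are algebraically independent over $\C$, so their differentials are linearly independent over $K$. This says that $\dd f$ is not a torsion element of $\Omega$. Hence some $\cD$-linear map from $\Omega$ to the skew field of fractions of $\cD$ is nonzero at $\dd f$. As $\Omega$ is finitely generated, multiplying this map on the right by a common denominator gives $\omega:\Omega\to\cD$ with $\omega(\dd f)\ne0$. A nonzero differential operator does not annihilate all polynomials, so $\delta_pf\ne0$ for some $p$.
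\end{proof}

The next lemma is the heart of the argument. It produces a pivot from a solution with arbitrary coefficients.

\begin{lemma}\label{lem:descent}
Let $c_1,\ldots,c_N\in K$ be linearly independent over $K^0$. Let $G_1,\ldots,G_N$ be matrices over $\Lambda$ of the same size, with $n$ columns. Let $G$ be their stack and $Q=\sum_ic_iG_i$. Suppose that some $u\in\cA^n$ has $Qu$ ordinary (possibly zero) and $Gu\ne0$. Then there is $U\in\Lambda^n$ such that $GU$ is ordinary and nonzero.
\end{lemma}

\begin{proof}
\emph{Step 1: shortening $u$.} Let $\cA_j$ consist of the sums of products $g_0\partial^{\gamma_1}g_1\cdots\partial^{\gamma_j}g_j$ with $g_i\in\cD$, and put $\cA_{-1}=0$. These sets increase, and their union is $\cA$. Take $\Delta$ from Lemma~\ref{lem:der} and a left $K$-linear map $\varphi:\Psi\to K$ that vanishes on $\cD$. Define
\[
\theta(W)=\sum_iU_i\,\varphi(V_i),\qquad\text{where }\Delta(W)=\sum_iU_i\otimes V_i .
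\]
Apply $\Delta$ to a product $g_0\partial^{\gamma_1}\cdots\partial^{\gamma_j}g_j$. By (a) and (b), the terms in which $\Delta$ falls on $g_i$ have their first factor in $\cA_i$. For $i=j$ their second factor lies in $\cD$ and is annihilated by $\varphi$. Thus $\theta(\cA_j)\subset\cA_{j-1}$, and in particular $\theta(\cD)=0$. Properties (a) and (b) also give
\[
\theta(gW)=g\,\theta(W)\quad(g\in\Lambda),\qquad \theta(fW)-f\,\theta(W)\in\cD\quad(f\in K).
\]
Let $\theta$ act on columns entrywise. Then $G\theta(u)=\theta(Gu)$, and $Q\theta(u)$ is ordinary whenever $Qu$ is.

Among all $u$ that satisfy the hypothesis, choose one in $\cA_j^n$ with $j$ minimal. By minimality, $\theta(Gu)=0$ for every $\theta$. Since $\varphi$ is an arbitrary functional vanishing on $\cD$, it follows that
\begin{equation}\label{depth}
\Delta(w)\in\Psi\otimes\cD\quad\text{for every entry $w$ of $Gu$ and every }\Delta .
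\end{equation}

\emph{Step 2: $Gu$ is ordinary.} Fix a row index, and let $w_i$ be the corresponding entry of $G_iu$. The set
\[
Y=\Big\{y\in K^N:\ \sum_iy_iw_i\in\cD\Big\}
\]
is a $K$-subspace that contains $(c_1,\ldots,c_N)$. For $y\in Y$ we have
\[
\sum_i\Delta(y_i)w_i=\Delta\Big(\sum_iy_iw_i\Big)-\sum_iy_i\Delta(w_i).
\]
The left side lies in $\cD\otimes\Psi$. The right side lies in $\Psi\otimes\cD$, by (b) and \eqref{depth}. As $K$ is a field, these two spaces intersect in $\cD\otimes\cD$. Evaluating at $p$ we get $\sum_i(\delta_py_i)w_i\in\cD$. So $Y$ is stable under all the derivations $\delta_p$.

Let $y$ belong to the reduced echelon basis of $Y$. Then $\delta_py\in Y$ vanishes in all the leading positions of this basis, so $\delta_py=0$. By (c), the basis has entries in $K^0$. If $Y\ne K^N$, some nonzero linear form with coefficients in $K^0$ would vanish on $Y$, contrary to the independence of the $c_i$. Hence $Y=K^N$, and every $w_i$ is ordinary.

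\emph{Step 3: passing to polynomial coefficients.} Let $\Psi_\Z\subset\Psi$ be the skew field of series with integer exponents, and let $F\subset\Psi_\Z$ be the skew field of fractions of $\R[t][\partial]$. Choose a left $F$-linear map $\pi:\Psi_\Z\to F$ that is nonzero on some entry of $Gu$. Extend it to the ring $\bigoplus_{0\le\gamma<1}\partial^\gamma\Psi_\Z$, which contains $\cA$, by $\pi(\partial^\gamma w)=\partial^\gamma\pi(w)$. The extension commutes with left multiplication by every $\partial^\beta$. It also commutes with left multiplication by $t$, because $t\partial^\gamma=\partial^\gamma(t-\gamma\partial^{-1})$. Hence $G\pi(u)=\pi(Gu)$ is a nonzero column over $F$. Let $g\in\R[t][\partial]$ be a common right denominator of the finitely many elements of $F$ that occur in $\pi(u)$ and $\pi(Gu)$. Then $U=\pi(u)g$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
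Take $\nu$ local transformations that are independent at a point $t_0$. Let $K$ be the differential field generated over $\C(t)$ by the Taylor series at $t_0$ of the $q_i$ and of all the coefficients of these transformations. For a matrix $Q$ over $\mathcal S$, let $\mathcal N(Q)\subset\Psi^n$ be the $\Psi$-span of $\{u\in\cA^n:Qu=0\}$. The symbols of the transformations lie in $\mathcal N(P)$, so $\nu\le\dim\mathcal N(P)$.

In an elimination with pivot $U$ we have $\mathcal N(Q)\subset\mathcal N(Q')$. The inclusion is strict, because $Q'U=0$ and $QU\ne0$. Hence $\dim\mathcal N(P)\le\dim\mathcal N(P_*)-\kappa$. Now expand $P_*$ as in \eqref{expansion}. The monomials $c_i$ are linearly independent over $K^0$, and $P_*$ has no pivot. By Lemma~\ref{lem:descent}, every $u\in\cA^n$ with $P_*u=0$ satisfies $Gu=0$. So $\dim\mathcal N(P_*)\le d(P_*)$, which proves the upper bound.

For the lower bound, start from $d(P_*)$ independent columns in $\Lambda^n$ annihilated by $P_*$, and undo the eliminations one at a time. Suppose that $T'$ is a column of left finite operators with coefficients in $C^\infty[a,b]$ such that $Q'T'=0$ on $\cV$. By the assumption on the leading coefficients, $g_1$ and the $v_i$ are bijections of $\cV$. The inverse $g_1^{-1}$ is a finite operator: it is a multiplication if $g_1$ has order zero, and otherwise variation of constants gives it in the form $\sum_j\phi_jD^{-1}\psi_j$. Put
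\[
T=T'-Ug_1^{-1}Q_1T' .
\]
Then $Q_1T=0$ and $Q'T=0$. By \eqref{elim}, $v_iQ_iT=0$ for $i\ge2$, and hence $QT=0$. The symbols of $T$ and $T'$ differ by a right multiple of the single column $U$. So each step lowers the dimension of the span of the symbols by at most one. After $\kappa$ steps we have at least $d(P_*)-\kappa$ independent local transformations.
\end{proof}

\begin{remark}\label{rem:ident}
The same upper bound holds for Noether identities. Let $S$ be a row of finite operators such that $\sum_kS^k(E_k(x))$ is defined and vanishes for all $x\in C_c^l((a,b),\R^n)$. Then $\sigma(S)P^*P=0$. As in Lemma~\ref{lem:mu}, the column $u=\sigma(S)^*$ satisfies $Pu=0$. It lies in $\cA^n$ once $K$ contains the coefficients of $S$. Hence at most $d(P_*)-\kappa$ identities have independent symbols.
\end{remark}

\begin{remark}
Let $0<\alpha<1$, and let $q$ be analytic and satisfy no algebraic differential equation. Lemma~\ref{lem:descent} with $Qu=1$ shows that no finite operator is a right inverse of $D^\alpha+q$, since $U$ and $\partial^\alpha U$ are both ordinary only if $U=0$. Thus the Neumann series that solves $D^\alpha x+qx=g$ cannot be replaced by finitely many fractional quadratures.
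\end{remark}

\begin{remark}
Theorems~\ref{th:pos} and~\ref{th:main} do not determine $\nu$ for general differentially algebraic coefficients, such as $e^{t^2}$. We leave that case open, as well as the case of multiple integrals.
\end{remark}

\section{Examples}\label{example}

Our first example has many arbitrary functions and $\nu=0$. Let $q$ be a positive analytic function on $I$ that satisfies no algebraic differential equation. For $n\ge2$ consider
\begin{equation}\label{ex1}
L=\frac12\Big(\sum_{k=1}^nq^{2k-2}\big(D^{\alpha_k}x^k+qx^k\big)\Big)^2 .
\end{equation}
Up to a constant factor, \eqref{gamma} is the case $n=2$, $q=\Gamma$.

\begin{theorem}
For arbitrary $x^2,\ldots,x^n\in C_c^2(a,b)$ there is $x^1\in C^1[a,b]$ such that $x$ minimizes the action of \eqref{ex1}. If some $\alpha_k=1$, then $\nu=n-1$. If all $\alpha_k<1$, then every local transformation and every Noether identity is smoothing, and every plain one is zero.
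\end{theorem}

\begin{proof}
Put $g=-\sum_{k\ge2}q^{2k-2}(D^{\alpha_k}x^k+qx^k)$. Consider the space of $C^1$ functions vanishing at $a$, with the norm $\sup e^{-\lambda t}(|f|+|f'|)$. It contains $g$. On it $D^{-\alpha_1}$ commutes with differentiation, and so has norm at most $\lambda^{-\alpha_1}$. For large $\lambda$ the map $x^1\mapsto D^{-\alpha_1}(g-qx^1)$ is therefore a contraction. Its fixed point gives $L=0$.

If $\alpha_k=1$, the $k$-th unit column is a pivot, and $g_1$ has the leading coefficient $q^{2k-2}>0$. After one elimination no rows remain, so $\nu=n-1$ by Theorem~\ref{th:main}.

Let all $\alpha_k<1$. The monomials in \eqref{expansion} are $1,q,\ldots,q^{2n-1}$, and the entries of $GU$ are $\partial^{\alpha_k}U_k$ and $U_k$. They are all ordinary only if $U=0$, so $P$ has no pivot. Moreover $G$ has rank $n$, so $d(P)=0$. The claim follows from Theorem~\ref{th:main} and Remarks~\ref{rem:plain} and~\ref{rem:ident}.
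\end{proof}

The transcendental coefficient need not appear in the Lagrangian, because in a nonlinear problem the trajectory supplies it. Let $0<\alpha<1$ and $w=(x,y)$, and consider the autonomous polynomial Lagrangian
\begin{equation}\label{ex2}
L=\tfrac12\Phi(w)^2,\qquad\Phi(w)=D^\alpha x+x+y\,D^\alpha y .
\end{equation}
Write $v=D^\alpha y$. For every $y\in\cV$ the series $x=\sum_{j\ge1}(-1)^jD^{-j\alpha}(yv)$ converges in $\cV$ and gives $\Phi(x,y)=0$. Denote this minimizer by $w_y$. Thus for every $\alpha$ the minimizers contain the arbitrary function $y$. The linearization of $\Phi$ at $w$ is the row
\[
P_w=(D^\alpha+1,\ yD^\alpha+v).
\]

We now let the transformation depend on the trajectory, even nonlocally. A \emph{field-dependent transformation} assigns to each $w\in C^\infty([a,b],\R^2)$ a column $T[w]$ of finite operators, defined on a common space $C_c^l(a,b)$, with two properties. First, for each $p$ the map $w\mapsto T[w]p$ is continuous into $C^1([a,b],\R^2)$. Second, the action is infinitesimally invariant:
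\begin{equation}\label{inf}
\int_a^b\Phi(w)\,P_wT[w]p\,dt=0\qquad\text{for all $w$ and $p$.}
\end{equation}

\begin{theorem}
If $\alpha$ is rational, then \eqref{ex2} has a field-dependent transformation whose second component is $p\mapsto p$. If $\alpha$ is irrational, there is a residual set of $y\in\cV$ for which $T[w_y]$ is smoothing, for every field-dependent transformation $T$.
\end{theorem}

\begin{proof}
Let $\alpha=j/N$ and put $U=\sum_{i=0}^{N-1}(-D^\alpha)^i$. Then $g=(D^\alpha+1)U=1-(-1)^ND^j$ is ordinary. The column
\[
T[w]p=\big(-Ug^{-1}(yD^\alpha p+vp),\ p\big)
\]
depends continuously on $w$ and satisfies $P_wT[w]p=0$.

Now let $\alpha$ be irrational, and let $w=w_y$. Apply \eqref{inf} at $w+\varepsilon h$, divide by $\varepsilon$ and let $\varepsilon\to0$. We get
\[
\int_a^b(P_wh)\,P_wT[w]p\,dt=0
\]
for all smooth $h$, and by density for all $h$ of class $C^1$. The choice $h=T[w]p$ gives $P_wT[w]p=0$.

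Fix $t_0\in(a,b)$. The continuous functionals $y\mapsto y^{(k)}(t_0)$ and $y\mapsto v^{(k)}(t_0)$, $k\ge0$, are linearly independent on $\cV$. Indeed, on functions supported in $(a,t_0)$ the former vanish, while the latter have the independent kernels $(t_0-\tau)^{-\alpha-k-1}/\Gamma(-\alpha-k)$. So any finite number of them define a continuous open map of $\cV$ onto a Euclidean space. A nonzero polynomial in them is therefore nonzero on an open dense subset of $\cV$. There are countably many polynomials over $\Q$. Hence, for a residual set of $y$, the Taylor series of $y$ and $v$ are differentially independent at every rational $t_0\in(a,b)$.

For such $y$ and $t_0$ we apply Lemma~\ref{lem:descent} to
\[
P_w=1\cdot(\partial^\alpha+1,\,0)+y\cdot(0,\,\partial^\alpha)+v\cdot(0,\,1).
\]
Here $G$ is injective. So if $\sigma(T[w])$ had a nonzero expansion at $t_0$, there would be $U\ne0$ in $\Lambda^2$ with $(\partial^\alpha+1)U_1$, $\partial^\alpha U_2$ and $U_2$ ordinary. Then $U_2=0$ and $U_1\ne0$. The classes in $\R/\Z$ of the exponents of $U_1$ form a finite set. As $\alpha$ is irrational, this set contains a maximal string $\gamma,\gamma+\alpha,\ldots,\gamma+k\alpha$. The product $(\partial^\alpha+1)U_1$ then has nonzero terms in the two distinct classes $\gamma$ and $\gamma+(k+1)\alpha$, so it is not ordinary. This contradiction shows that the coefficients of $\sigma(T[w])$ vanish at every rational $t_0$, and hence everywhere. By Lemma~\ref{lem:symbol}, $T[w]$ is smoothing.
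\end{proof}

\end{document}
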